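# Ultra-imbalanced classification beyond convex losses: a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ultra-imbalanced classification (UIC) studies population risk minimizers as the ratio $\rho$ of minority to majority prior tends to zero. For Gaussian mixtures, Jin et al. (2024) found that the linear classifier learned by the alpha loss has a finite limiting slope, and that this slope is AUC-optimal for $\alpha=1/2$ when each class is a single Gaussian. We show that the finite limit is one of two phases, separated by an explicit critical value $\alpha_c>1$. Above $\alpha_c$ the slope diverges like $\sqrt{\log(1/\rho)}$ and the leading term of the intercept doubles. In this second phase the learned classifier is asymptotically optimal among linear classifiers, in 0-1 risk reduction and in recall at its false positive rate, for any number of clusters. The transition extends to other nonconvex losses and to non-Gaussian tails. For convex losses, we show that the recall at small false positive rates can fall short by a polynomial factor, whichever convex loss is used.

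## 1 Introduction

### 1.1 Motivations and contributions

Fraud screening and similar tasks combine a rare positive class with a very small budget of false alarms. Jin et al. (2024) model such tasks by sending the minority prior to zero at the population level. Their Theorem 2 treats Gaussian mixtures. It states that the alpha loss yields the limiting slope
$$(\alpha\check\Sigma_-+(1-\alpha)\check\Sigma_+)^{-1}(\check\mu_+-\check\mu_-),$$
where the checks denote reweighted cluster averages. It also states that $\alpha=1/2$ maximizes the AUC when there is one cluster per class.

Their analysis concerns the convex range $\alpha\le1$. For $\alpha>1$ the loss is bounded and nonconvex, and the matrix above can become singular. This range includes the generalized cross entropy used for noisy labels. Their optimality statement also leaves out genuine mixtures and small false positive rates. Our contributions address both points.

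- We determine the population minimizer on both sides of $\alpha_c=\kappa_*/(\kappa_*-1)$, where $\kappa_*$ is the largest directional ratio of minority to majority cluster variance. The finite limit holds for $\alpha<\alpha_c$ and fails for $\alpha>\alpha_c$, where we find the new asymptotics with exact constants. We also treat $\alpha=\alpha_c$ outside one degenerate case.
- For every Gaussian mixture with $\kappa_*>1$, we show that the learned classifier achieves a fraction of the best linear 0-1 risk reduction that tends to $0$ below $\alpha_c$ and to $1$ above it. For two Gaussians, we show that no convex loss improves on the cross entropy limit at small false positive rates.
- We prove the transition for a class of losses containing the sigmoid square loss, and for tails of any order $p>1$. This connects the $f$-function of a loss to the linear classifier it learns, a question raised in the conclusion of Jin et al.

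### 1.2 Related literatures

**Infinite imbalance:** Owen (2007) proved that the slope of logistic regression converges when only the majority sample grows. Bach et al. (2006) treated the square and erf losses for Gaussian mixtures, and Sei (2014) studied other link functions. The most general limit theorem we know is that of Glasserman and Li (2025). It covers a fixed minority sample and convex losses whose weight function has left tail exponent $\lambda\in[0,1)$, which is $\alpha=1-\lambda$ here. The case $\alpha\le1$ of our bounded phase is the population form of their result, and we include it for completeness. They also observe that the 0-1 loss degenerates in their setting. Our second phase comes from the tail of the minority population, which a fixed sample does not have.

**Mixtures of cost-weighted errors:** Our proofs start from the representation of proper losses due to Schervish (1989), in the parametrization of Eguchi and Copas (2002). Reid and Williamson (2011) relate it to the statistical information of DeGroot (1962). Buja et al. (2005) proposed concentrating the mixing weight near a target cost to improve a misspecified linear fit. We show that under UIC one fixed weight suffices, and identify how fast it must decay. The alpha loss is developed in Sypherd et al. (2022). For $\alpha>1$ it is the loss of Zhang and Sabuncu (2018) with $q=1-1/\alpha$.

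**Optimal linear rules:** Anderson and Bahadur (1962) found the admissible linear rules for two Gaussians. Su and Liu (1993) found the AUC-optimal rule, and Liu et al. (2005) studied combinations suited to high specificity. These works describe good rules, whereas we ask which losses learn them. Ben-David et al. (2012) give worst-case examples on which convex surrogates fail.

## 2 Ultra-imbalance and the critical index

### 2.1 The UIC formulation

Let $P$ and $Q$ be the laws of $X\in\mathbb R^d$ in the minority and majority class, and let $\pi$ be the minority prior. Put $\rho=\pi/(1-\pi)$ and $L=\log(1/\rho)$. We study, as $\rho\to0$, global minimizers $s_\rho(x)=w_\rho^\top x+b_\rho$ of
$$R_\rho(s)=\rho\,\mathbb E_P\,\ell(1,s(X))+\mathbb E_Q\,\ell(0,s(X))$$
over affine scores. We write $\sigma(t)=1/(1+e^{-t})$, and $\Phi$ for the standard normal distribution function. The relation $\sim$ means that the ratio tends to $1$, and $\asymp$ that it stays between positive constants.

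We scale scores so that the unrestricted minimizer is the log-odds. The alpha loss is then
$$\ell(1,s)=\tfrac{\alpha}{\alpha-1}\big[1-\sigma(\alpha s)^{1-1/\alpha}\big],\qquad \ell(0,s)=\ell(1,-s),$$
with cross entropy at $\alpha=1$. To pass to the usual convention $\hat y=\sigma(w^\top x+b)$, multiply $(w_\rho,b_\rho)$ by $\alpha$.

**Definition 1.** For $\alpha>1$, a loss has *index $\alpha$* if
$$\ell(1,s)=\int_s^\infty\omega(t)\,dt,\qquad \ell(0,s)=\int_{-\infty}^s e^t\omega(t)\,dt,$$
where $\omega$ is positive, continuous, bounded and integrable, and $\omega(t)\sim c_\omega e^{(\alpha-1)t}$ as $t\to-\infty$ for some $c_\omega>0$. For $0<\alpha\le1$, a loss of index $\alpha$ means the alpha loss.

The alpha loss has index $\alpha$, with $\omega(t)=\alpha\sigma(\alpha t)^{1-1/\alpha}\sigma(-\alpha t)$. The sigmoid square loss $(y-\sigma(s))^2$ has index $2$, with $\omega(t)=2\sigma(t)\sigma(-t)^2$.

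**Definition 2.** Let $\mathcal H$ consist of the open halfspaces, $\emptyset$ and $\mathbb R^d$. Put
$$D(r)=\sup_{H\in\mathcal H}\{rP(H)-Q(H)\}.$$
When $D(\rho)>0$, the *efficiency* of a score $s$ is
$$\operatorname{eff}_\rho(s)=\frac{\rho P(s>0)-Q(s>0)}{D(\rho)}.$$

The best linear classifier lowers the 0-1 risk of always predicting the majority by $(1-\pi)D(\rho)$. The efficiency is the fraction of this reduction that $s$ achieves.

### 2.2 The main case: analysis of Gaussian mixtures

Let $P=\sum_i\pi_+^iN(\mu_+^i,\Sigma_+^i)$ and $Q=\sum_i\pi_-^iN(\mu_-^i,\Sigma_-^i)$ be finite mixtures with positive weights and positive definite covariances. Define
$$\nu_\pm^i(u)=(u^\top\Sigma_\pm^iu)^{1/2},\qquad \nu_\pm(u)=\max_i\nu_\pm^i(u),\qquad \kappa(u)=\frac{\nu_+(u)^2}{\nu_-(u)^2},$$
and
$$\kappa_*=\max_{\|u\|=1}\kappa(u),\qquad \alpha_c=\begin{cases}\kappa_*/(\kappa_*-1),&\kappa_*>1,\\ \infty,&\kappa_*\le1.\end{cases}\tag{1}$$

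The bounded phase is governed by
$$F_\alpha(w)=\frac1\alpha\log\mathbb E_Qe^{\alpha w^\top X}+\frac1{1-\alpha}\log\mathbb E_Pe^{(\alpha-1)w^\top X},$$
whose second term is $-w^\top\mathbb E_PX$ when $\alpha=1$. Up to sign, this is the variational functional for the Rényi divergence (Birrell et al., 2021), restricted to linear functions.

The critical case needs one more quantity. For a unit vector $u$ and $H=H(u,y)=\{x:u^\top x>y\}$, put
$$z_\pm(H)=\min_i\frac{y-u^\top\mu_\pm^i}{\nu_\pm^i(u)},\qquad \Xi(z)=\max_{H:\,z_-(H)=z}\{z^2-\kappa_*z_+(H)^2\}.$$
The limit $\Xi_\infty=\lim_{z\to\infty}\Xi(z)$ exists in $[-\infty,\infty]$ (Appendix B).

**Theorem 3.** *Consider a loss of index $\alpha$. In each case below, minimizers of $R_\rho$ exist for small $\rho$, and the conclusions hold for every choice of them.*

*(i) **Bounded phase.** If $\alpha<\alpha_c$, then $w_\rho$ is bounded, its limit points minimize $F_\alpha$, and $b_\rho=\log\rho+O(1)$. If $\kappa_*>1$, then $\operatorname{eff}_\rho(s_\rho)\to0$.*

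*(ii) **Divergent phase.** If $\alpha>\alpha_c$, then*
$$\nu_-(w_\rho)\sim\sqrt{2L/\alpha_c},\qquad \kappa(w_\rho)\to\kappa_*,\qquad b_\rho\sim2\log\rho.\tag{2}$$

*(iii) **Optimality.** If $\alpha>\alpha_c$, then*
$$\operatorname{eff}_\rho(s_\rho)\to1,\qquad P(s_\rho>0)\sim\sup\{P(H):H\in\mathcal H,\ Q(H)\le Q(s_\rho>0)\}.\tag{3}$$
*The false positive rate is $\rho^{\alpha_c+o(1)}$ and the recall is $\rho^{\alpha_c-1+o(1)}$.*

*(iv) **Critical index.** Let $\alpha=\alpha_c<\infty$. If $\Xi_\infty=-\infty$, the conclusions of (i) hold. If $\Xi_\infty=+\infty$, then (2) holds.*

To recover the formula of Jin et al., put $a_-=\alpha$ and $a_+=\alpha-1$. Let $\check\mu_\pm,\check\Sigma_\pm$ be the cluster averages with weights proportional to $\pi_\pm^i\exp(a_\pm w^\top\mu_\pm^i+a_\pm^2w^\top\Sigma_\pm^iw/2)$. Then $\nabla F_\alpha(w)=0$ reads
$$(\alpha\check\Sigma_-+(1-\alpha)\check\Sigma_+)w=\check\mu_+-\check\mu_-.$$
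Above $\alpha_c$ this description is replaced by (2), which does not depend on the loss at all.

**Remark 1.** In the usual convention, (i) gives the intercept $\alpha\log\rho+O(1)$ and multiplies the slope by $\alpha$. This corrects the intercept $(\log\rho)/\alpha$ printed in Jin et al. For the exponential loss, $\alpha=1/2$, one can check directly that $e^{2b}$ is proportional to $\rho$.

By (2), the direction $u_\rho=w_\rho/\|w_\rho\|$ approaches the set $U$ of unit maximizers of $\kappa$. The means decide among these. Let $I_\pm(u)$ be the set of clusters attaining $\nu_\pm(u)$, and put
$$m(u)=\frac{\max_{i\in I_+(u)}u^\top\mu_+^i-\max_{i\in I_-(u)}u^\top\mu_-^i}{\nu_-(u)}.$$

**Theorem 4.** *Let $\kappa_*>1$. Suppose that for each $u\in U$ the clusters in $I_+(u)$ share a covariance matrix, and so do those in $I_-(u)$. Put $m_*=\max_Um$. Then $\Xi(z)=(2m_*+o(1))z$. If $\alpha>\alpha_c$, or if $\alpha=\alpha_c$ and $m_*>0$, every limit point of $u_\rho$ maximizes $m$ on $U$.*

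The simulated mixture of Jin et al. has majority clusters $N((2,\pm2),I)$ and minority clusters $N((-2,2),\operatorname{diag}(0.5,5))$ and $N((-2,-2),\operatorname{diag}(5,0.5))$. Here $\kappa_*=5$, $\alpha_c=5/4$ and $U=\{\pm e_1,\pm e_2\}$, and $m_*=4$ is attained only at $-e_1$. Every loss of index at least $5/4$ therefore has $w_\rho/\sqrt{8L/5}\to-e_1$.

### 2.3 A special case: two Gaussian classes

Let $P=N(\mu_+,\Sigma_+)$ and $Q=N(\mu_-,\Sigma_-)$. Put $\Delta=\mu_+-\mu_-$, $\delta=\Sigma_-^{-1/2}\Delta$ and $M=\Sigma_-^{-1/2}\Sigma_+\Sigma_-^{-1/2}$. Then $\kappa_*$ is the top eigenvalue of $M$. Let $\Pi$ be the orthogonal projection onto its eigenspace.

**Theorem 5.** *Suppose $\kappa_*>1$ and $\Pi\delta\ne0$.*

*(i) For a loss of index $\alpha<\alpha_c$, we have $w_\rho\to\bar w_\alpha=(\alpha\Sigma_-+(1-\alpha)\Sigma_+)^{-1}\Delta$. At false positive rate $\varepsilon_\alpha=\Phi(-\alpha\nu_-(\bar w_\alpha))$, this direction has the largest recall of any halfspace. The map $\alpha\mapsto\varepsilon_\alpha$ is a decreasing bijection from $(0,\alpha_c)$ onto $(0,1/2)$.*

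*(ii) For a loss of index $\alpha\ge\alpha_c$,*
$$\frac{w_\rho}{\sqrt{2L/\alpha_c}}\to\frac{\Sigma_-^{-1/2}\Pi\delta}{\|\Pi\delta\|}.$$

*(iii) Let $\ell(0,\cdot),\ell(1,\cdot):\mathbb R\to[0,\infty)$ be any nonconstant convex functions, and let $\rho>0$ be arbitrary. Suppose $(w,b)$ minimizes $R_\rho$, with finite risk and $w\neq0$. At every false positive rate $\varepsilon\le\Phi(-\|\delta\|)$, the recall of the direction $w$ is at most that of $\bar w_1=\Sigma_-^{-1}\Delta$. The latter is $\varepsilon^{1/\kappa(\bar w_1)+o(1)}$ as $\varepsilon\to0$, and $\kappa(\bar w_1)<\kappa_*$ unless $\Pi\delta=\delta$.*

The rules in (i) belong to the Anderson–Bahadur family, whose optimality is classical. What (i) adds is that the alpha loss learns the optimal direction for every false positive rate below $1/2$.

As an example, take $\Sigma_-=I$, $\Sigma_+=\operatorname{diag}(1,4)$ and $\Delta=(1,1)$. Every convex loss has recall at most $\varepsilon^{2/5+o(1)}$, whatever the class weights and threshold. Every loss of index above $4/3$ has recall $\varepsilon^{1/4+o(1)}$ at its own false positive rate $\varepsilon$.

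### 2.4 A framework for general distributions

The transition depends on the class distributions only through their tails.

**Definition 6.** The pair $(P,Q)$ has *tails of order $p>1$* if both laws have positive densities, and the hazard rates
$$h_+(u,y)=-\partial_y\log P(H(u,y)),\qquad h_-(u,y)=-\partial_y\log Q(H(u,y))$$
exist, are continuous in $y$, and satisfy $h_\pm(u,y)\sim p\,c_\pm(u)y^{p-1}$ as $y\to\infty$. The convergence must be uniform over unit vectors $u$, with $c_\pm$ positive and continuous. We then put $\kappa(u)=c_-(u)/c_+(u)$ and define $\kappa_*$ and $\alpha_c$ by (1).

For a loss of index $\alpha>1$, minimizing $R_\rho$ is the same as maximizing the gain $G_\rho=\rho\int\omega-R_\rho$. Tonelli's theorem gives the Schervish representation
$$G_\rho(s)=\int_{\mathbb R}\big[\rho P(s>t)-e^tQ(s>t)\big]\,\omega(t)\,dt.\tag{4}$$
Let $G_\rho^*$ be its supremum over affine scores.

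**Theorem 7.** *Let $(P,Q)$ have tails of order $p$, and let the loss have index $\alpha\ne\alpha_c$. Minimizers exist for small $\rho$, and every choice of them satisfies the following.*

*(i) If $\alpha<\alpha_c$, the conclusions of Theorem 3(i) hold. If also $\alpha>1$, then $G_\rho^*\asymp\rho^\alpha$.*

*(ii) If $\alpha>\alpha_c$, then*
$$\|w_\rho\|\sim p\Big(\frac{c_-(u_\rho)}{\alpha_c}\Big)^{1/p}L^{1-1/p},\qquad\kappa(u_\rho)\to\kappa_*,\qquad b_\rho\sim p\log\rho.\tag{5}$$
*Moreover $G_\rho^*\sim D(\rho)\int e^{(1-\alpha_c)t}\omega(t)\,dt$, where $D(\rho)=\rho^{\alpha_c+o(1)}$. The optimality (3) holds, and for each $t\in\mathbb R$,*
$$\rho P(s_\rho>t)\sim\alpha_ce^{(1-\alpha_c)t}D(\rho),\qquad Q(s_\rho>t)\sim(\alpha_c-1)e^{-\alpha_ct}D(\rho).\tag{6}$$

The two phases thus compete for statistical information. A bounded slope gains an amount of order $\rho^\alpha$ from the bulk of the data. A boundary placed in the tail gains $\rho^{\alpha_c+o(1)}$. The minimizer takes the larger of the two.

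The index can be read from the $f$-function used by Jin et al. That function is a constant minus $(1-\pi)\min_s\{\rho t\,\ell(1,s)+\ell(0,s)\}$, and the minimum is attained at $s=\log(\rho t)$. For index $\alpha>1$, its second derivative in $t$ is therefore
$$\pi\,\omega(\log(\rho t))/t\sim c_\omega\pi^\alpha t^{\alpha-2}.$$
So the phase is decided by whether this curvature decays with a smaller or larger exponent than $D$.

## 3 Conclusions and future works

The finite limit of Jin et al. extends into the nonconvex range up to the index $\alpha_c$. Beyond that index the minimizer diverges and becomes an asymptotically optimal linear classifier. At $\alpha=\alpha_c$ we have not treated finite $\Xi_\infty$, nor determined the efficiency when $\Xi_\infty=+\infty$.

All results concern global population minimizers. The divergent phase rests on a vanishing fraction of the minority class, so observing it requires many minority examples. Its sample complexity and its accessibility to gradient methods remain to be studied.

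## References

- T. W. Anderson and R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33, 1962.
- F. Bach, D. Heckerman and E. Horvitz. Considering cost asymmetry in learning classifiers. *JMLR* 7, 2006.
- S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- J. Birrell, P. Dupuis, M. Katsoulakis, L. Rey-Bellet and J. Wang. Variational representations and neural network estimation of Rényi divergences. *SIAM J. Math. Data Sci.* 3, 2021.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Manuscript, 2005.
- M. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33, 1962.
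- S. Eguchi and J. Copas. A class of logistic-type discriminant functions. *Biometrika* 89, 2002.
- P. Glasserman and M. Li. Linear classifiers under infinite imbalance. *Operations Research*, 2025. arXiv:2106.05797.
- Y. Jin, N. Wang, R. Wu, P. Shi, X. Fu and W. Wang. Ultra-imbalanced classification guided by statistical information. arXiv:2409.04101, 2024.
- A. Liu, E. Schisterman and Y. Zhu. On linear combinations of biomarkers to improve diagnostic accuracy. *Stat. Med.* 24, 2005.
- A. Owen. Infinitely imbalanced logistic regression. *JMLR* 8, 2007.
- M. Reid and R. Williamson. Information, divergence and risk for binary experiments. *JMLR* 12, 2011.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- M. Schervish. A general method for comparing probability assessors. *Ann. Statist.* 17, 1989.
- T. Sei. Infinitely imbalanced binomial regression and deformed exponential families. *J. Statist. Plann. Inference*, 2014. arXiv:1303.7297.
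- J. Q. Su and J. S. Liu. Linear combinations of multiple diagnostic markers. *JASA* 88, 1993.
- T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz and L. Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. *IEEE Trans. Inf. Theory* 68, 2022.
- Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.

## Appendix A: Proof of Theorem 7

Limits are taken along an arbitrary sequence $\rho\to0$. The letters $c,C$ denote positive constants independent of $\rho$.

Halfspace probabilities are positive and continuous in $(u,y)$. Integrating the hazard rates therefore gives, uniformly in $u$,
$$-\log P(H(u,y))\sim c_+(u)y^p,\qquad-\log Q(H(u,y))\sim c_-(u)y^p.\tag{7}$$
A union bound over coordinates shows that $\{\|X\|>y\}$ has probability at most $Ce^{-cy^p}$ under both laws. In particular all exponential moments are finite.

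### Two lemmas

**Lemma 8.** *As $r\to0$:*

*(a) $D(r)=O(r^a)$ for every real $a<\alpha_c$.*

*If $\kappa_*>1$, the following also hold.*

*(b) $D(r)=r^{\alpha_c+o(1)}$.*

*(c) If sets $H\in\mathcal H$, depending on $r$, satisfy $rP(H)-Q(H)\ge r^{\alpha_c+o(1)}$, then $H=H(u,y)$ with $\kappa(u)\to\kappa_*$ and $c_-(u)y^p\sim\alpha_c\log(1/r)$.*

*(d) For small $r$ some halfspace $H_r$ attains $D(r)$. It satisfies $rP(H_r)\sim\alpha_cD(r)$ and $Q(H_r)\sim(\alpha_c-1)D(r)$.*

*(e) $D(re^{-t})/D(r)\to e^{-\alpha_ct}$ for each $t$. For each $\eta>0$ there are $C,r_0$ such that*
$$D(re^{-t})\le CD(r)\,e^{-\alpha_ct+\eta|t|}\qquad(r\le r_0,\ t\in\mathbb R).$$

*Proof.* Put $l=\log(1/r)>0$ and suppose $rP(H)>Q(H)$. Then $H\neq\emptyset$ and $Q(H)<r$. So $H=H(u,y)$, and $y\to\infty$ uniformly over such sets. Write $A=-\log P(H)$ and $B=-\log Q(H)$. We have $B>A+l$, and (7) gives $B=(\kappa(u)+o(1))A$. Hence
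$$l<(\kappa(u)-1+o(1))A.\tag{8}$$
If $\kappa_*\le1$, this forces $A/l\to\infty$. If $\kappa_*>1$, it forces $A\ge(\alpha_c-1-o(1))l$, because $(\kappa_*-1)(\alpha_c-1)=1$. Since $rP(H)-Q(H)\le re^{-A}$, (a) follows.

For (b), fix $\eta>0$ and a maximizer $u$ of $\kappa$. Choose $y$ so that $A=(1+\eta)(\alpha_c-1)l$. Then $B-A\sim(1+\eta)l$, so $rP(H)-Q(H)\sim re^{-A}$. Let $\eta\to0$ and use (a).

In (c), the hypothesis gives $A\le(\alpha_c-1+o(1))l$. Together with (8), this yields $\kappa(u)\to\kappa_*$ and $A\sim(\alpha_c-1)l$. Hence $B\sim\alpha_cl$.

For (d), note that $rP(H(u,y))-Q(H(u,y))$ tends uniformly in $u$ to $0$ as $y\to\infty$, and to $r-1$ as $y\to-\infty$. Its supremum is positive by (b), so it is attained. Stationarity in $y$ gives $rP(H_r)h_+=Q(H_r)h_-$. By (c), $rP(H_r)/Q(H_r)\to\kappa_*$, which is equivalent to (d).

For (e), $D$ is 1-Lipschitz, and $D(r')\ge r'P(H_r)-Q(H_r)$ with equality at $r'=r$. So $D'(r)=P(H_r)$ wherever $D$ is differentiable. By (d), there is $r_0$ such that $|rD'(r)/D(r)-\alpha_c|\le\eta$ almost everywhere on $(0,r_0]$. Integration gives the limit, and gives the bound when $re^{-t}\le r_0$. When $r'=re^{-t}>r_0$, combine
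$$D(r')\le r'\le r_0(r'/r_0)^{\alpha_c+\eta}\quad\text{and}\quad D(r)\ge D(r_0)(r/r_0)^{\alpha_c+\eta}.\qquad\square$$

**Lemma 9.** *If $\alpha\ge\alpha_c$ and $1<\lambda<\alpha$, then*
$$\liminf\frac{G_\rho^*}{D(\rho)}\ge K(\lambda):=\alpha_c\int e^{-\lambda t/\kappa_*}\omega(t)\,dt-(\alpha_c-1)\int e^{(1-\lambda)t}\omega(t)\,dt.$$

*Proof.* Both integrals are finite, since $\lambda/\kappa_*$ and $\lambda-1$ lie in $(0,\alpha-1)$. Write $H_\rho=H(u,y)$ and $h=h_-(u,y)$, and take $s(x)=h(u^\top x-y)/\lambda$. Then $\{s>t\}=H(u,y+\lambda t/h)$, with $y,h\to\infty$. Integrating the hazard rates and using Lemma 8(c), we get for fixed $t$
$$\frac{Q(s>t)}{Q(H_\rho)}\to e^{-\lambda t},\qquad\frac{P(s>t)}{P(H_\rho)}\to e^{-\lambda t/\kappa_*}.$$

Fix $\eta>0$. By Definition 6 there is a constant $Y$ such that, for small $\rho$, we have $h_-(u,y')\ge(1-\eta)h$ for $y'\ge y$ and $h_-(u,y')\le(1+\eta)h$ for $Y\le y'\le y$. For $y'<Y$ we have $Q(H(u,y'))\le1\le CQ(H(u,Y))$. Therefore
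$$Q(s>t)\le CQ(H_\rho)\,e^{-\lambda t+\eta\lambda|t|}\qquad(t\in\mathbb R).$$
Choose $\eta$ with $\lambda(1-\eta)>1$ and $\lambda(1+\eta)<\alpha$, and divide (4) by $D(\rho)$. Dominated convergence applies to the $Q$ term and Fatou's lemma to the $P$ term. Lemma 8(d) supplies the constants. $\square$

### Near-minimizers and existence

Let $\alpha>1$. We have $0<G_\rho^*\le\rho\int\omega$, where positivity follows from (4) with the constant score $\log\rho$. Call a sequence of affine scores $s_\rho$ *near-minimizing* if $G_\rho(s_\rho)\sim G_\rho^*$. We prove the asymptotic claims for all such sequences.

Existence then follows. Since $\ell(1,\cdot)$ is bounded and $\ell(0,s)\le Ce^s$, the gain is continuous in $(w,b)$. If it had no maximizer along some sequence $\rho\to0$, we could choose near-minimizers with $\|(w_\rho,b_\rho)\|\ge1/\rho$. This would contradict their asymptotics.

### The proof of (i)

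Write $s=f-L$ with $f(x)=w^\top x+\beta$.

**The case $\alpha>1$.** Put $\omega_\rho(\tau)=\rho^{1-\alpha}\omega(\tau-L)$. Then $\omega_\rho(\tau)\le Ce^{(\alpha-1)\tau}$ and $\omega_\rho(\tau)\to c_\omega e^{(\alpha-1)\tau}$. By (4), $\rho^{-\alpha}G_\rho(s)=\int J(\tau)\,d\tau$, where
$$J(\tau)=\big[P(f>\tau)-e^\tau Q(f>\tau)\big]\omega_\rho(\tau)\le Ce^{\alpha\tau}D(e^{-\tau}).\tag{9}$$
The right side is integrable, by $D(r)\le r$ and Lemma 8(a). This is the only use of $\alpha<\alpha_c$.

For fixed $f$, dominated convergence gives
$$\int J\to\Gamma(f):=c_\omega\Big[\frac{\mathbb E_Pe^{(\alpha-1)f}}{\alpha-1}-\frac{\mathbb E_Qe^{\alpha f}}{\alpha}\Big].$$
Hence near-minimizers satisfy $\liminf\int J\ge\sup\Gamma\ge\Gamma(0)>0$.

Suppose their coefficients $(w,\beta)$ diverge along a subsequence. We may assume that $(w,\beta)/\|(w,\beta)\|\to(\bar w,\bar\beta)$. For each $\tau$, the indicator of $\{f>\tau\}$ converges almost everywhere to that of $H=\{\bar w^\top x+\bar\beta>0\}$. The reverse Fatou lemma, justified by (9), gives
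$$\limsup\int J\le c_\omega\int\big[P(H)-e^\tau Q(H)\big]e^{(\alpha-1)\tau}\,d\tau.$$
The right side is $0$ if $H$ is empty and $-\infty$ otherwise. This is a contradiction, so $(w,\beta)$ is bounded.

If $f\to\bar f$ along a subsequence, the probabilities of $\{f>\tau\}$ converge to those of $\{\bar f>\tau\}$ for all but at most one $\tau$. The reverse Fatou lemma now gives $\limsup\int J\le\Gamma(\bar f)$. So $\bar f$ maximizes $\Gamma$, and $\rho^{-\alpha}G_\rho^*\to\max\Gamma$. For fixed $w$, the maximum over $\beta$ is attained at $e^\beta=\mathbb E_Pe^{(\alpha-1)w^\top X}/\mathbb E_Qe^{\alpha w^\top X}$ and equals
$$\frac{c_\omega}{\alpha(\alpha-1)}\exp\{-\alpha(\alpha-1)F_\alpha(w)\}.$$
Thus the slope of $\bar f$ minimizes $F_\alpha$.

**The case $\alpha\le1$.** The alpha loss is convex, because $\sigma(\alpha t)^{1-1/\alpha}\sigma(-\alpha t)$ is decreasing. For fixed $f$, dominated convergence gives
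$$\rho^{-\alpha}R_\rho(f-L)\to\tfrac{\alpha}{1-\alpha}\mathbb E_Pe^{(\alpha-1)f}+\mathbb E_Qe^{\alpha f}\qquad(\alpha<1),$$
$$\rho^{-1}R_\rho(f-L)-L\to-\mathbb E_Pf+\mathbb E_Qe^f\qquad(\alpha=1).$$
Since the densities are positive, each limit is strictly convex in $(w,\beta)$ and tends to infinity along every ray. It therefore has a unique minimizer.

Pointwise convergence of finite convex functions is uniform on compact sets (Rockafellar, 1970, Theorem 10.8). Apply this on small balls around that minimizer. By convexity, minimizers of $R_\rho(f-L)$ exist for small $\rho$ and converge to it. Minimizing the limits over $\beta$ gives $e^{\alpha(1-\alpha)F_\alpha(w)}/(1-\alpha)$ and $1+F_1(w)$, respectively.

**Efficiency.** In both cases $(w,\beta)$ is bounded, so $\{s_\rho>0\}\subset\{\|x\|>cL\}$. This set has probability at most $Ce^{-cL^p}$ under both laws. If $\kappa_*>1$, that is $o(D(\rho))$ by Lemma 8(b). $\square$

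### The proof of (ii)

**Step 1: the value.** For a near-minimizing sequence put
$$\psi_\rho(t)=\frac{\rho P(s_\rho>t)-e^tQ(s_\rho>t)}{D(\rho)},\qquad\bar\psi_\rho(t)=\frac{e^tD(\rho e^{-t})}{D(\rho)}.$$
Then $\psi_\rho\le\bar\psi_\rho$. By Lemma 8(e), $\bar\psi_\rho(t)\to e^{(1-\alpha_c)t}$. The same lemma with $\eta<\min(\alpha-\alpha_c,\alpha_c-1)$ gives an integrable majorant for $\bar\psi_\rho\omega$. Since $\alpha_c/\kappa_*=\alpha_c-1$,
$$\int\bar\psi_\rho\,\omega\to\int e^{(1-\alpha_c)t}\omega(t)\,dt=K(\alpha_c).$$
Lemma 9 with $\lambda=\alpha_c$ gives the matching lower bound. Hence $G_\rho^*\sim K(\alpha_c)D(\rho)$ and $\int(\bar\psi_\rho-\psi_\rho)\,\omega\to0$.

**Step 2: the level sets.** Since $\omega>0$, every subsequence has a further subsequence on which $\psi_\rho(t)\to e^{(1-\alpha_c)t}$ for almost every $t$. Fix such a $t$, and put $r=\rho e^{-t}$ and $H=\{s_\rho>t\}$. Then $rP(H)-Q(H)\sim D(r)$. For every $\theta>0$ we have $\theta rP(H)-Q(H)\le D(\theta r)$, so Lemma 8(e) gives
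$$(\theta-1)\frac{rP(H)}{D(r)}\le\theta^{\alpha_c}-1+o(1).$$
Letting $\theta\to1$ from each side yields $rP(H)\sim\alpha_cD(r)$, and then $Q(H)\sim(\alpha_c-1)D(r)$.

This is (6) for almost every $t$. The probabilities are monotone in $t$ and the limits are continuous, so (6) holds for all $t$. As the first subsequence was arbitrary, it holds along the whole sequence.

**Step 3: optimality.** Taking $t=0$ in (6) gives $\operatorname{eff}_\rho(s_\rho)\to1$. If $H\in\mathcal H$ and $Q(H)\le Q(s_\rho>0)$, then
$$\rho P(H)\le D(\rho)+Q(s_\rho>0)\sim\alpha_cD(\rho)\sim\rho P(s_\rho>0).$$
This proves (3).

**Step 4: the coefficients.** By Lemma 8(c), $\{s_\rho>0\}=H(u_\rho,y)$ with $\kappa(u_\rho)\to\kappa_*$ and $c_-(u_\rho)y^p\sim\alpha_cL$. Comparing (6) at $t=0$ and $t=1$ gives
$$\int_y^{y+1/\|w_\rho\|}h_-(u_\rho,y')\,dy'\to\alpha_c.$$
The hazard rate tends to infinity, so $1/\|w_\rho\|\to0$. Therefore $\|w_\rho\|\sim h_-(u_\rho,y)/\alpha_c\sim pL/y$, and $b_\rho=-\|w_\rho\|y\sim-pL$. This is (5). $\square$

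## Appendix B: Proof of Theorems 3 and 4

### The proof of Theorem 3(i)–(iii)

Fix one class and drop its subscript. The hazard rate of the mixture is $\sum_i\gamma_ih_i$, where $h_i$ is the hazard rate of cluster $i$ and $\gamma_i$ is the probability of that cluster given $u^\top X>y$. By Mills' ratio, $h_i\sim y/\nu^i(u)^2$ uniformly in $u$.

Fix $\eta\in(0,1)$. If $\nu^i(u)\le(1-\eta)\nu(u)$, comparison with a widest cluster gives $\gamma_i\le C_\eta e^{-c_\eta y^2}$, uniformly in $u$. Hence $h(u,y)\nu(u)^2/y$ lies between $1-o(1)$ and $(1-\eta)^{-2}+o(1)$. Letting $\eta\to0$ shows that Definition 6 holds with $p=2$ and $c_\pm=1/(2\nu_\pm^2)$. Theorem 7 now gives (i)–(iii). $\square$

### The proof of Theorem 3(iv)

**Step 1: a sharper estimate of $D$.** This step uses only $\kappa_*>1$. Put
$$\Theta(\tau)=e^{\alpha_c\tau}D(e^{-\tau}),\qquad T(H)=P(H)^{\alpha_c}Q(H)^{1-\alpha_c}.$$
We have $P(H)\asymp\Phi(-z_+(H))$ and $Q(H)\asymp\Phi(-z_-(H))$. For $y\ge0$ we also have $z_\pm(H(u,y))=y/\nu_\pm(u)+O(1)$. Since $\alpha_c=\kappa_*(\alpha_c-1)$, Mills' ratio gives, uniformly for large $z=z_-(H)$,
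$$T(H)\asymp z^{-1}\exp\Big\{\tfrac{\alpha_c-1}{2}\big(z^2-\kappa_*z_+(H)^2\big)\Big\}.\tag{10}$$

For large $\tau$ put $r=e^{-\tau}$ and define $z_\tau$ by $\Phi(-z_\tau)=D(r)$. Then $z_\tau$ is nondecreasing, and $z_\tau\sim\sqrt{2\alpha_c\tau}$ by Lemma 8(b). If $z_-(H)=z_\tau$, then $Q(H)\asymp D(r)$ and $rP(H)\le D(r)+Q(H)$. Hence $T(H)\le C\Theta(\tau)$.

Conversely, $T(H_r)\asymp\Theta(\tau)$ by Lemma 8(d). Translate $H_r$ until $z_-=z_\tau$. Its $Q$-probability changes by a bounded factor. So does its $P$-probability, because $h_+/h_-$ is bounded for large $y$. Thus $\Theta(\tau)\asymp\max\{T(H):z_-(H)=z_\tau\}$, and (10) gives
$$\Theta(\tau)\asymp\tau^{-1/2}\exp\Big\{\tfrac{\alpha_c-1}{2}\,\Xi(z_\tau)\Big\}.\tag{11}$$

The function $\Xi$ is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is eventually monotone, and is either eventually zero or asymptotic to $az^\theta$ with $a\ne0$ and $\theta$ rational (Bochnak et al., 1998). So $\Xi_\infty$ exists, and $\theta>0$ when it is infinite.

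**Step 2: the case $\Xi_\infty=-\infty$.** By (11), $\Theta$ is integrable at $+\infty$. So the majorant in (9) is integrable, and the proof of Theorem 7(i) applies unchanged.

**Step 3: locating the gain when $\Xi_\infty=+\infty$.** Here $\alpha=\alpha_c$. By (11), $\log\Theta(\tau)\sim a'\tau^{\theta/2}$ with $a'>0$. Thus $\int_{-\infty}^{(1-\eta)L}\Theta=o(\Theta(L))$ for every fixed $\eta\in(0,1)$. Choose $\eta_\rho\to0$ slowly enough that
$$\int_{-\infty}^{(1-\eta_\rho)L}\Theta\le\Theta(L).\tag{12}$$
Since $\Xi(z_\tau)$ is eventually nondecreasing, (11) also gives
$$\Theta(\tau)\le C\Theta(L)\qquad(L/2\le\tau\le L).\tag{13}$$

In Lemma 9 take $\lambda=\alpha(1-\eta)$. The left tail of $\omega$ gives, as $\eta\to0$,
$$K(\lambda)\sim\frac{c_\omega}{\eta}\Big(\frac{\alpha}{\alpha-1}-\frac{\alpha-1}{\alpha}\Big)\to\infty.$$
Hence $G_\rho^*/D(\rho)\to\infty$. For a near-minimizing sequence $s_\rho=f-L$, with $J$ as in (9), this says that $\int J/\Theta(L)\to\infty$.

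Let
$$S=\{\tau\in[(1-\eta_\rho)L,L]:J(\tau)\ge\Theta(L)/L\}.$$
We claim that $\int_{\mathbb R\setminus S}J\le C\Theta(L)$. Below $(1-\eta_\rho)L$ this follows from (9) and (12). On $[(1-\eta_\rho)L,L]\setminus S$ it follows from the definition of $S$. For $\tau>L$, Lemma 8(e) and the boundedness of $\omega$ give $J(\tau)\le C\Theta(L)e^{-(\alpha-1)(\tau-L)/2}$. This proves the claim, and so
$$\frac1{\Theta(L)}\int_SJ\to\infty.\tag{14}$$

**Step 4: the coefficients.** Take any $\tau\in S$ and put $r=e^{-\tau}$. Since $\Theta(L)=e^{o(L)}$,
$$rP(f>\tau)-Q(f>\tau)\ge c\,r^\alpha\Theta(L)/L=r^{\alpha+o(1)}.$$
Lemma 8(c) applies to every such selection of $\tau$. Hence $w_\rho\ne0$ and $\kappa(u_\rho)\to\kappa_*$. Writing $\{f>\tau\}=H(u_\rho,y(\tau))$, we also get
$$y(\tau)\sim y_0:=\nu_-(u_\rho)\sqrt{2\alpha L}$$
uniformly on $S$. As $y(\tau)$ is affine, this holds uniformly on $\bar S=[\inf S,\sup S]$.

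Put $g(\tau)=e^{(\alpha-1)\tau}P(f>\tau)$, so that $J\le Cg$. For $\tau\in S$,
$$rP(f>\tau)\le2rP(f>\tau)-Q(f>\tau)\le D(2r)\le CD(r).$$
With (13), this gives $g\le C\Theta(L)$ on $S$, and by continuity at both endpoints of $\bar S$. Uniformly on $\bar S$,
$$(\log g)'=\alpha-1-(1+o(1))\lambda_\rho,\qquad\lambda_\rho:=h_+(u_\rho,y_0)/\|w_\rho\|.$$

Suppose $|\lambda_\rho-(\alpha-1)|\ge2\eta>0$ along a subsequence. Then $(\log g)'$ eventually has constant sign and modulus at least $\eta$ on $\bar S$. This gives $\int_{\bar S}g\le C\Theta(L)/\eta$, contradicting (14).

So $\lambda_\rho\to\alpha-1$, which means $\|w_\rho\|\sim h_-(u_\rho,y_0)/\alpha\sim2L/y_0$. Finally, for $\tau\in S$,
$$b_\rho=\tau-L-\|w_\rho\|y(\tau)\sim-2L.$$
This proves (2) for near-minimizers. Existence follows as in Appendix A. $\square$

### The proof of Theorem 4

By the hypothesis, $I_\pm$ are locally constant on a compact neighborhood $N$ of $U$ in the sphere. So $m$ is continuous on $N$, and the remaining clusters are uniformly narrower there. For $u\in N$ and large $z=z_-(H(u,y))$, we therefore have $z_+=(z-m(u))/\sqrt{\kappa(u)}$. Hence
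$$z^2-\kappa_*z_+^2\le2z\,m(u)-m(u)^2,\tag{15}$$
with equality on $U$. Outside any neighborhood of $U$, the left side is at most $-cz^2$ for large $z$. Shrinking the neighborhood gives $\Xi(z)=(2m_*+o(1))z$. In particular $m_*>0$ implies $\Xi_\infty=+\infty$.

In both cases of the theorem, $s_\rho$ has a superlevel set $H$ with
$$z=z_-(H)\sim\sqrt{2\alpha_cL}\quad\text{and}\quad T(H)\ge c\,\Theta(L)/L.$$
For $\alpha>\alpha_c$, take $H=\{s_\rho>0\}$ and use (6). For $\alpha=\alpha_c$, take $H=\{f>\tau\}$ with $\tau\in S$. There $P(H)>e^\tau Q(H)$, so $T(H)\ge g(\tau)\ge cJ(\tau)$.

Now (10) and (11) give
$$z^2-\kappa_*z_+(H)^2\ge\Xi(z_L)-O(\log L)=(2m_*+o(1))z.$$
Since $u_\rho$ approaches $U$, (15) yields $m(u_\rho)\ge m_*-o(1)$. $\square$

## Appendix C: Proof of Theorem 5

**The proof of (i).** Here
$$F_\alpha(w)=-w^\top\Delta+\tfrac12w^\top(\alpha\Sigma_-+(1-\alpha)\Sigma_+)w.$$
The matrix is positive definite for $0<\alpha<\alpha_c$, so Theorem 3(i) gives $w_\rho\to\bar w_\alpha$.

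Put $q=1-1/\alpha\in(-\infty,1/\kappa_*)$. Then $\alpha\nu_-(\bar w_\alpha)=\|(I-qM)^{-1}\delta\|$. In an eigenbasis of $M$, this is seen to increase continuously and strictly from $0$ to $\infty$, since $\Pi\delta\ne0$. This proves the bijection.

We include the classical optimality argument. Write $w=\bar w_\alpha$ and $n_\pm(x)=(x-\mu_\pm)^\top\Sigma_\pm^{-1}(x-\mu_\pm)$, and put
$$x_\alpha=\mu_-+\alpha\Sigma_-w=\mu_++(\alpha-1)\Sigma_+w,\qquad E_\pm=\{n_\pm\le n_\pm(x_\alpha)\}.$$
The halfspace $\{w^\top x>w^\top x_\alpha\}$ has false positive rate $\varepsilon_\alpha$ and recall $\Phi((1-\alpha)\nu_+(w))$. Any open halfspace $H$ with $Q(H)\le\varepsilon_\alpha$ is disjoint from $E_-$.

If $\alpha\le1$, then $H$ misses $x_\alpha$, whose Mahalanobis distance from $\mu_+$ is $(1-\alpha)\nu_+(w)$. So $P(H)\le\Phi((1-\alpha)\nu_+(w))$.

If $1<\alpha<\alpha_c$, the function $(\alpha-1)n_--\alpha n_+$ is concave and stationary at $x_\alpha$. It is therefore maximized there, which implies $E_+\subset E_-$. So $H$ misses $E_+$, and again $P(H)\le\Phi(-(\alpha-1)\nu_+(w))$.

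**The proof of (ii).** Here $m(u)=u^\top\Delta/\nu_-(u)$. Its maximum on $U$ is $\|\Pi\delta\|>0$, attained only in the direction $\Sigma_-^{-1/2}\Pi\delta$. Apply Theorems 3 and 4.

**The proof of (iii).** We first show that $\kappa(w)\le\kappa(\bar w_1)$. Suppose not, and put $w'=(w^\top\Delta/\|\delta\|^2)\,\bar w_1$. Since $w'^\top\Delta=w^\top\Delta$, we can choose $b'$ so that the two scores have the same mean in each class.

As $w$ is not parallel to $\bar w_1$, Cauchy–Schwarz gives $\nu_-(w')=|w^\top\Delta|/\|\delta\|<\nu_-(w)$. It follows that
$$\nu_+(w')=\sqrt{\kappa(\bar w_1)}\,\nu_-(w')<\sqrt{\kappa(w)}\,\nu_-(w)=\nu_+(w).$$
In each class, the old score is thus distributed as the new one plus independent, centered, nondegenerate Gaussian noise. A nonnegative nonconstant convex function is not affine. Jensen's inequality therefore shows that $(w',b')$ has strictly smaller risk, a contradiction.

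At false positive rate $\Phi(-z)$, the direction $w$ has recall
$$\Phi\Big(-\frac{z-m(w)}{\sqrt{\kappa(w)}}\Big).$$
We have $m(w)\le\|\delta\|=m(\bar w_1)$ and $\kappa(w)\le\kappa(\bar w_1)$. So for $z\ge\|\delta\|$ this is at most the recall of $\bar w_1$, whose exponent follows from Mills' ratio. Finally, $\kappa(\bar w_1)=\delta^\top M\delta/\|\delta\|^2$, which equals $\kappa_*$ exactly when $\Pi\delta=\delta$. $\square$
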